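\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}
\allowdisplaybreaks
\begin{document}

\title{Sentencing Prediction Based on Anchored Two-Stage Learning:
Logarithmic Mean-Square Regret with an Unknown Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a saturated sentencing model, the best mean-square predictor involves a
link function that depends on the whole distribution of the noise. Assuming
that this link is known, Dai, Zheng, Wang and Guo proved that a stochastic
gradient predictor has accumulated regret $o(n^{1/2}\log^{\alpha/2}n)$,
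$\alpha>1$, without excitation. The logarithmic bounds available for
Newton-type predictors also use the link. We show that this knowledge can be
dispensed with at no loss in rate. We construct a recursive predictor whose
accumulated regret is $O(\log n)$ almost surely, both in the setting of Dai et
al.\ and when the noise has a fixed but entirely unknown distribution. No
excitation, moment, symmetry or density condition is imposed, and the order
$\log n$ is optimal even for known Gaussian noise. The algorithm first
locates finitely many anchor points of the noise distribution by a linear
regression, and then learns the distribution nonparametrically around these
anchors. We also give a gradient algorithm with $O(p+\log n)$ operations per
step, where $p$ is the parameter dimension. Its regret is $O(\sqrt{n\log n})$
for every fixed unknown noise distribution, with no condition on the slope of
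the link.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{entencing} prediction can support consistent judicial
decisions only if its accuracy can be guaranteed under conditions that court
data plausibly meet. Cases do not arrive as an independent sample, and many
combinations of sentencing factors are rare, so independence and excitation
conditions on the regressors should be avoided. Moreover, a sentence is
confined to a statutory range. Its conditional mean is therefore a nonlinear
function of the sentencing factors, and the shape of this link is set by the
distribution of the noise, which is seldom known. A theory is needed that
requires neither excitation nor knowledge of this distribution.

The related work can be divided according to what is known about the link.

First, there is a well-developed theory for known links. For the saturated
mechanism model of \cite{WZG}, Zhang and Guo \cite{ZG} obtained accumulated
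regret $O(\log n)$ without excitation by a quasi-Newton algorithm. Efficient
estimation under Gaussian noise was studied in \cite{ZG2}, and \cite{ZhG}
treated prediction of the conditional median using a known noise density. To
handle very large dimensions, Dai, Zheng, Wang and Guo \cite{DZWG} introduced
an adaptive stochastic gradient (ASG) algorithm. Their main theorem bounds its
accumulated regret by $o(n^{1/2}\log^{\alpha/2}n)$ with $\alpha>1$, and
\cite{LZLG} extended this rate to weakly convex losses. These mean-square
predictors all evaluate the link. The experiments in \cite{DZWG,LZLG} obtain
it by postulating $N(0,25)$ noise, and a wrong postulate can make the regret
linear in $n$ (Remark~\ref{rem:wrong}).

Second, unknown links have been studied in statistics and learning theory.
Semiparametric censored regression \cite{Pow,HP,ZL} gives consistent parameter
estimates from independent samples under identifiability conditions.
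Single-index methods \cite{KS,KKKS,HTY} learn a fixed monotone link from
independent samples at polynomial rates. For binary outcomes, the online
calibration method of \cite{OKK} gives regret of order $\sqrt n$, up to
logarithms, on arbitrary data. None of these works gives logarithmic regret
without excitation. In addition, the link in sentencing changes with the
statutory range, so it is not a fixed function of the index.

In this paper we improve \cite[Theorem 1]{DZWG} in both its rate and its
hypotheses. Our contributions are the following.
\begin{itemize}
\item We propose an anchored two-stage algorithm and prove that its
accumulated regret is $O(\log n)$ almost surely when the noise distribution is
fixed and unknown. Of the noise assumption in \cite{DZWG}, only the slope
condition is kept. To our knowledge, this is the first logarithmic mean-square
regret bound for saturated observations with a nonparametric noise
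distribution and no excitation. One predictor covers both this case and the
setting of \cite{DZWG}.
\item We give a gradient algorithm, storing no matrix, whose regret is
$O(\sqrt{n\log n})$ for every fixed unknown noise distribution. This is
smaller than the bound for ASG and needs no slope condition.
\item We show that, if computation is disregarded, logarithmic regret needs no
slope condition either and extends to the full hybrid model of \cite{DZWG}. We
also show that the order $\log n$ cannot be improved.
\end{itemize}

Section II describes the model, Section III presents the algorithms, and
Section IV states the prediction theory. Section V concludes, and the proofs
are collected in the Appendix.

\section{The Saturated Sentencing Model}
The hybrid model of \cite{DZWG} multiplies a benchmark sentence by adjustments
for $m_1$ primary and $m_2$ other factors, and includes a bias $e_k$ produced
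by a neural network. When the bias is a constant $e$, expanding the products
gives
\begin{equation}\label{model}
z_{k+1}=S_k(x_k+w_{k+1}),\qquad x_k=\phi_k^T\theta,\qquad
S_k(x)=[x]_{L_k}^{N_k},
\end{equation}
where $[x]_a^b=\min\{b,\max\{a,x\}\}$. Here $z_{k+1}$ is the announced
sentence, $[L_k,N_k]$ is the statutory range, and $w_{k+1}$ is the noise. The
regressor $\phi_k$ and the unknown parameter $\theta$ have dimension
$p=2^{m_1}(3+3m_2)$. Our results hold for any $p$ and do not use the product
structure.

Let $\{\F_k\}$ be a filtration to which the noise is adapted, and write
$\E_k=\E[\,\cdot\mid\F_k]$. The best predictor of $z_{k+1}$ is $G_k(x_k)$,
where the link is
\begin{equation}\label{link}
G_k(x)=\E_kS_k(x+w_{k+1})
=L_k+\int_{L_k-x}^{N_k-x}P(w_{k+1}>s\mid\F_k)\,ds .
\end{equation}

\begin{remark}
The conditional median of $z_{k+1}$ depends on the noise through one number,
so median prediction is a finite-dimensional problem. By \eqref{link},
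mean-square prediction requires learning an unknown function, even if $\theta$
is given.
\end{remark}

\begin{remark}\label{rem:wrong}
A wrong link cannot in general be compensated by the parameter estimate. Fix
the statutory range, let $G^0$ be the link for $N(0,25)$ noise, and let the
true link $G$ come from Laplace noise. The continuous function
$h=(G^0)^{-1}\circ G$ is not affine, as the tails show. Hence there is
$\theta=(a,b)^T$ with $h(\frac{a+b}2)\ne\frac{h(a)+h(b)}2$. Let $\phi_k$ cycle
through $(1,0)^T$, $(0,1)^T$ and $(\frac12,\frac12)^T$, and consider estimates
with $\theta_{k+1}-\theta_k\to0$, as for ASG. If the three errors
$G^0(\phi_k^T\theta_k)-G(x_k)$ tended to zero along a subsequence of cycles,
we would get $h(\frac{a+b}2)=\frac{h(a)+h(b)}2$. Their squares therefore
accumulate linearly.
\end{remark}

\section{Learning Algorithms for an Unknown Link}
\subsection{Notations and Assumptions}
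\textbf{Notations.} We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$
for the usual vector norms, and $\I\{\cdot\}$ for an indicator. The letter $C$
denotes absolute constants. In an almost sure bound, $O(1)$ is a finite random
variable that does not depend on $n$. A random number drawn by an algorithm at
step $k$ is independent of $(\F_k,w_{k+1})$ and is $\F_{k+1}$-measurable.

\begin{assumption}\label{a1}
The regressor $\phi_k$ is $\F_k$-measurable, and $\|\phi_k\|_\infty\le M$,
$\|\theta\|_1\le L$ for known constants $M,L$.
\end{assumption}
\begin{assumption}\label{a2}
The thresholds are observed and $\F_k$-measurable, and $-U\le L_k<N_k\le U$
for a known constant $U$.
\end{assumption}
\begin{assumption}\label{a3}
Almost surely, every $G_k$ is differentiable on $\R$, and
$\inf_{k\ge0,\,|x|\le c}G_k'(x)>0$ for each $c>0$.
\end{assumption}

These are the assumptions of \cite{DZWG}, with the zero-mean and fourth-moment
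conditions on the noise deleted. Put $B=LM+U$, and let $W\le 2U$ be a known
upper bound for $N_k-L_k$. We distinguish two cases.
\begin{itemize}
\item[(K)] The links $G_k$ are supplied to the predictor. This is the setting
of \cite{DZWG}.
\item[(U)] The conditional distribution function of $w_{k+1}$ given $\F_k$ is
a nonrandom function $F$ that does not depend on $k$ and is unknown.
\end{itemize}
In both cases the regressors and thresholds may depend on the past in any way.

To measure departures from (U), let $Q_k$ be the conditional quantile function
of $w_{k+1}$, let $Q$ be the quantile function of a reference distribution
$F$, and set
\begin{equation}
\Delta_k^2=\int_0^1\big(Q_k(u)-Q(u)\big)^2du .
\end{equation}
In case (U), $\Delta_k=0$.

\subsection{An Anchored Two-Stage Algorithm}
Without excitation and without the link, $x_k$ need not be identifiable. We
estimate certain shifts of it instead. Fix $\ell>0$ and define
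\begin{equation}\label{Psi}
\Psi(c)=\int[c+w]_0^\ell\,dF(w).
\end{equation}
If $[t,t+\ell]\subset[L_k,N_k]$, then $[z_{k+1}-t]_0^\ell$ is unaffected by
saturation, and in case (U) its conditional mean is $\Psi(x_k-t)$. This mean
equals a prescribed level $\mu_j$ at the \emph{anchor} $t=x_k-c_j$, where
$c_j=\Psi^{-1}(\mu_j)$. The anchor is linear in $(\theta,c_j)$, whatever $F$
is. With finitely many levels, every case has an anchor inside its statutory
range.

Stage 1 estimates $\Theta=(\theta^T,c_0,\dots,c_J)^T$. Stage 2 runs alongside
it and learns the distribution of the sentence relative to the selected
anchor. In Algorithm~\ref{alg1}, $\mathbf e_0,\dots,\mathbf e_J$ is the
standard basis of $\R^{J+1}$.

\begin{algorithm}[!t]
\caption{Anchored Two-Stage (ATS) Algorithm}\label{alg1}
\textbf{Input:} $\ell,\rho>0$ with $\ell+\rho\le W$, $g\in(0,1/3]$, and
$q\in(0,1]$.

Set $J=\lceil2\ell/(g\rho)\rceil$, $D=p+J+1$, $\mu_j=j\ell/J$,
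$\Theta_0=0\in\R^D$ and $H_0=4(pM^2+2)I$. For $k=0,1,\dots$, perform the steps
below. If a range with $N_k-L_k<\ell+\rho$ occurs, stop and predict the lower
threshold from then on.

\medskip
\textbf{\# Stage 1: estimation of the anchors.}
\begin{enumerate}
\item Put $\Phi_{k,j}=(\phi_k^T,-\mathbf e_j^T)^T$ and
$t_{k,j}=\Phi_{k,j}^T\Theta_k$ for $0\le j\le J$.
\item \emph{Regular step.} If some $t_{k,j}$ lies in $[L_k,N_k-\ell]$, let
$j_k$ be the least such $j$, and put $t_k=t_{k,j_k}$, $\Phi_k=\Phi_{k,j_k}$.
Predict by \eqref{pred}. After observing $z_{k+1}$, put
$y_{k+1}=[z_{k+1}-t_k]_0^\ell-\mu_{j_k}$.
\item \emph{Repair step.} Otherwise, predict $L_k$ and put
$y_{k+1}=(a_k-\Phi_k^T\Theta_k)/2$, using the first applicable line of
\[
(\Phi_k,a_k)=\begin{cases}
(\Phi_{k,0},\,3B),&t_{k,0}<L_k,\\
(\Phi_{k,J},\,-3B),&t_{k,J}>N_k-\ell,\\
(\Phi_{k,j}-\Phi_{k,j+1},\,0),&j\text{ least with }t_{k,j}>N_k-\ell,\
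t_{k,j+1}<L_k.
\end{cases}
\]
\item Draw $\iota_k\sim\text{Bernoulli}(q)$ and update
\begin{equation}\label{newton}
H_{k+1}=H_k+\iota_k\,g\,\Phi_k\Phi_k^T,\qquad
\Theta_{k+1}=\Theta_k+\iota_kH_{k+1}^{-1}\Phi_ky_{k+1}.
\end{equation}
\end{enumerate}

\textbf{\# Stage 2: prediction at a regular step.}
\begin{enumerate}
\item Let $h_k=W2^{-\lceil\log_4(k+1)\rceil}$. Let $I_k$ be the union of the
cells $[ih_k,(i+1)h_k)$, $i\in\mathbb Z$, contained in $[L_k-t_k,N_k-t_k)$.
\item Say that step $k$ \emph{visits} $(j,s)$ if $j_k=j$ and $s\in I_k$.
Number the visits to $(j,s)$ as $1,2,\dots$. Block $r\ge0$ consists of the
visits numbered $2^r,\dots,2^{r+1}-1$.
\item For $s\in I_k$, let $\Av_kY(s)$ be the average of $Y_i(s)$ over the
steps $i$ in the block of $(j_k,s)$ preceding the current block. Set it to $0$
at a first visit. Predict
\begin{equation}\label{pred}
\hat z_{k+1}=L_k+\int_{I_k}\Av_kY(s)\,ds .
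\end{equation}
\item After observing $z_{k+1}$, record
$Y_k(s)=\I\{z_{k+1}-t_k>h_k\lfloor s/h_k\rfloor\}$ for $s\in I_k$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Several ingredients are classical. Working at levels that escape censoring is
the idea behind censored regression quantiles \cite{Pow}, and a common slope
with several intercepts appears in \cite{ZY}. Stage 2 is a blockwise form of
the reduced-sample estimator \cite{KM}. The analysis of \eqref{newton} follows
the least-squares arguments of \cite{LW,ZG}. The new points are the reduction
to a finite regression without identifiability (Lemma~\ref{lem:anchor}), and
the fact that anchor errors pass through Stage 2 with only a constant factor,
for every $F$ (Lemma~\ref{lem:stage2}).
\end{remark}

The inputs $\ell,\rho,g$ need not be tuned. Given predictors
$\hat z^{\,i}_{k+1}\in[L_k,N_k]$ and prior weights $\pi_i$ summing to one,
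their \emph{mixture} is the average of the $\hat z^{\,i}_{k+1}$ with weights
proportional to
\begin{equation}\label{mix}
\pi_i\exp\Big(-\frac1{2W^2}\sum_{l<k}(z_{l+1}-\hat z^{\,i}_{l+1})^2\Big).
\end{equation}
The \emph{mixed ATS predictor} uses $\pi_i=2^{-i}$ and an enumeration of the
following copies.
\begin{itemize}
\item There is one copy of Algorithm~\ref{alg1}, with $q=1/D$, for each
rational input triple $(\ell,\rho,g)$.
\item If nominal links $G_k^0$ are supplied, correct or not, there is also one
\emph{nominal copy} for each rational $g\in(0,1/3]$. It runs \eqref{newton}
with $D=p$, $q=1/p$ and $\Phi_k=\phi_k$. If $|\phi_k^T\Theta_k|\le2B$, it
predicts $G_k^0(\phi_k^T\Theta_k)$ and uses
$y_{k+1}=z_{k+1}-G_k^0(\phi_k^T\Theta_k)$. Otherwise it makes a repair step
with $a_k=0$.
\end{itemize}
Copy $i$ starts at a deterministic time $n_i\uparrow\infty$ and predicts $L_k$
before then. The copies not yet started can therefore be handled as a single
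predictor.

\subsection{A Gradient Algorithm}
When a $p\times p$ matrix cannot be stored, we learn $\theta$ and the quantile
function of the noise together by exponentiated gradient steps \cite{KW}. Each
step of Algorithm~\ref{alg2} tests the forecast distribution at one random
threshold. The use of threshold tests to handle an unknown monotone function
is related to the calibration method of \cite{OKK}.

\begin{algorithm}[!t]
\caption{Quantile Gradient (QG) Algorithm}\label{alg2}
Use consecutive epochs of lengths $T=2,4,8,\dots$. At the start of an epoch,
put $m=\lceil\sqrt T\rceil$ and $\eta=\sqrt{\log(2pm)/T}/(BW)$. Let
$(\pi_i^+,\pi_i^-)_{i\le p}$ and $(\nu_i)_{i\le m}$ be uniform probability
vectors of lengths $2p$ and $m$. At each step $k$ of the epoch:
\begin{enumerate}
\item Predict $\hat z_{k+1}=\int_0^1S_k(\hat x_k+Q_\nu(u))\,du$, where
\[
\hat x_k=L\sum_{i=1}^p(\pi_i^+-\pi_i^-)\phi_{k,i},\qquad
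Q_\nu(u)=-B+2B\sum_{i=1}^m\nu_i[mu-i+1]_0^1 .
\]
\item Draw $\tau_k$ uniformly from $[L_k,N_k]$, solve
$\hat x_k+Q_\nu(u_k)=\tau_k$ for $u_k$, and put
$y_{k+1}=(N_k-L_k)(\I\{z_{k+1}\le\tau_k\}-u_k)$.
\item Multiply $\pi_i^\pm$ by $\exp(\mp\eta L\phi_{k,i}y_{k+1})$ and $\nu_i$
by $\exp(-2\eta B[mu_k-i+1]_0^1\,y_{k+1})$. Normalize both vectors.
\end{enumerate}
\end{algorithm}

\section{Prediction Theory}
As in \cite{DZWG}, the regret of an $\F_k$-measurable prediction is
\begin{equation}
R_k=\big(\E_kz_{k+1}-\hat z_{k+1}\big)^2 .
\end{equation}
The comparison is thus with a predictor that knows both $\theta$ and the noise
distribution. Our main result is the following.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1} and \ref{a2} hold.

(i) Under Assumption \ref{a3}, in each of the cases (K) and (U), the mixed ATS
predictor satisfies
\begin{equation}\label{main}
\sum_{k=0}^{n-1}R_k=O(\log n),\quad a.s.
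\end{equation}
It need not be told which case holds. For any sequence
$1\le\gamma_n\uparrow\infty$, the starting times can be chosen so that $n$
steps take $O(n\gamma_n(p+\log n))$ arithmetic operations in expectation.

(ii) Let the noise be arbitrary, and let $F$ be any reference distribution
with
\begin{equation}\label{mass}
F(t+\ell)-F(t)\ge g\qquad\text{for }|t|\le3B .
\end{equation}
Then, almost surely on the event $\{\inf_k(N_k-L_k)\ge\ell+\rho\}$, a single
copy of Algorithm~\ref{alg1} satisfies
\begin{equation}\label{explicit}
\sum_{k=0}^{n-1}R_k\le\frac{CW^2}{q\,g^2\rho^2}
\Big(DW^2\log n+\sum_{k=0}^{n-1}\Delta_k^2\Big)+O(1).
\end{equation}
It stores $O(D^2+J\sqrt n)$ numbers and, after initialization, takes
$O(D+qD^2+\log n)$ expected amortized operations per step.
\end{theorem}

\begin{remark}
Case (K) of part (i) contains the setting of \cite[Theorem 1]{DZWG}. The
logarithmic rate for known links is due to \cite{ZG}; the new assertion is
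that it persists in case (U). In part (ii), $q=1$ gives a deterministic
algorithm, while $q=1/D$ gives a cost linear in $D$ at the price of a factor
$D$ in the regret. Part (ii) also tolerates drift in the noise distribution
and errors in the model. For example, a nonconstant neural bias shifts the
noise by an $\F_k$-measurable amount of order $|e_k-e|$ when the sentencing
factors are bounded. This adds $O(\sum_{k<n}(e_k-e)^2)$ to the regret.
\end{remark}

The slope constant $g$ can be very small, and Algorithm~\ref{alg1} needs
quadratic memory. The next result is free of both drawbacks.

\begin{theorem}\label{th2}
Under Assumptions \ref{a1} and \ref{a2}, in case (U) with any distribution
$F$, Algorithm~\ref{alg2} satisfies
\begin{equation}
\sum_{k=0}^{n-1}R_k\le CBW\sqrt{n\log(2pn)}+O(1),\quad a.s.
\end{equation}
It stores $O(p+\sqrt n)$ numbers and takes $O(p+\log n)$ amortized operations
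per step. Suppose instead that $\|\phi_k\|_\infty\le M(k+1)^\epsilon$, and
compute $B$ in each epoch from the bound at its last step. Then the
accumulated regret is $O(n^{1/2+\epsilon}\sqrt{\log n})$ a.s.
\end{theorem}

Since $\alpha>1$, these rates are smaller than those of Theorem 1 and
Corollary 1 in \cite{DZWG}, respectively.

In case (U), Assumption \ref{a3} is needed only for our efficient algorithm,
and not for the logarithmic rate itself.

\begin{theorem}\label{th3}
In \eqref{model}, let $x_k=f_k(\vartheta)$, where $\vartheta$ belongs to a
known ball in $\R^d$. Suppose that the functions $f_k$ are known,
$\F_k$-measurable, bounded by $B-U$, and Lipschitz with a known common
constant on that ball. Under Assumption \ref{a2}, there is a predictor such
that, in case (U) with any distribution $F$,
\begin{equation}
\limsup_{n\to\infty}\frac1{\log n}\sum_{k=0}^{n-1}R_k\le CW(dW+B),\quad a.s.
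\end{equation}
\end{theorem}

This covers the full hybrid model with bounded inputs and weights, and the
constant does not depend on $F$. The predictor uses $n^{O(d)}$ operations per
step, so Theorem~\ref{th3} is a statistical statement only. Finally, the rate
in \eqref{main} is optimal.

\begin{proposition}\label{lower}
Let $p=1$, $\phi_k=1$ and $[L_k,N_k]=[-1,1]$, and let the noise be i.i.d.\
$N(0,1)$. For every predictor based on the observations, even one that knows
the noise distribution, and for almost every $\theta\in[-1,1]$,
\[
\limsup_{n\to\infty}\frac1{\log n}\sum_{k=0}^{n-1}R_k>0,\quad a.s.
\]
\end{proposition}

\section{Conclusion}
We have shown that the conditional mean of a saturated sentence can be
predicted with logarithmic accumulated regret, without excitation and without
knowledge of a time-invariant noise distribution. A gradient algorithm for the
same setting improves on the bound for ASG without any slope condition. The
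results are theoretical, and we have not tested the algorithms on court data.
Our logarithmic bound uses memory quadratic in $p$, and the constants of the
efficient algorithm deteriorate with the minimal slope of the link. Reducing
these two costs is a natural subject for further work.

\section{Appendix}
Unless indicated otherwise, sums run over $0\le k<n$. The first two lemmas are
standard.

\begin{lemma}\label{lem:mart}
Let $\xi_{k+1}$ be a martingale difference sequence with $|\xi_{k+1}|\le c$,
and let $b_k$ be $\F_k$-measurable. For $\kappa>0$ and $\varepsilon\in(0,1)$,
with probability at least $1-\varepsilon$,
\[
\sum b_k\xi_{k+1}\le\kappa\sum b_k^2+\frac{c^2}{2\kappa}\log\frac1\varepsilon
\qquad\text{for all }n.
\]
In particular, $\sum b_k\xi_{k+1}\le\kappa\sum b_k^2+O(1)$ a.s.
\end{lemma}
\begin{IEEEproof}
By Hoeffding's lemma,
$\exp(\lambda\sum b_k\xi_{k+1}-\frac12\lambda^2c^2\sum b_k^2)$ is a
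supermartingale. Take $\lambda=2\kappa/c^2$ and apply the maximal inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:mix}
Let $R_k$ be the regret of the mixture \eqref{mix}, and $R_k^i$ that of
predictor $i$. For each $i$, with probability at least $1-\varepsilon$,
\[
\sum R_k\le3\sum R_k^i+4W^2\log(1/\pi_i)+16W^2\log(1/\varepsilon)
\qquad\text{for all }n.
\]
\end{lemma}
\begin{IEEEproof}
The function $y\mapsto\exp(-y^2/(2W^2))$ is concave on $[-W,W]$. Hence the
cumulative squared loss of the mixture exceeds that of predictor $i$ by at
most $2W^2\log(1/\pi_i)$ \cite[Section 3.3]{CBL}. With
$v_{k+1}=z_{k+1}-\E_kz_{k+1}$ and $b_k=\hat z_{k+1}-\hat z^{\,i}_{k+1}$, this
reads
\[
\sum R_k\le\sum R_k^i+2\sum b_kv_{k+1}+2W^2\log(1/\pi_i).
\]
Apply Lemma~\ref{lem:mart} with $c=2W$ and $\kappa=1/4$, and use
$b_k^2\le2R_k+2R_k^i$.
\end{IEEEproof}

The next lemma turns Stage 1 into a regression with a positive gain.

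\begin{lemma}\label{lem:anchor}
Assume \eqref{mass}. Let $c_j$ minimize $|\Psi(c)-\mu_j|$ over $|c|\le3B$. Put
$\Theta=(\theta^T,c_0,\dots,c_J)^T$ and $\delta_k=\Phi_k^T(\Theta-\Theta_k)$.
At every step before Algorithm~\ref{alg1} stops,
\begin{equation}\label{reg}
y_{k+1}=\beta_k\delta_k+b_k+v_{k+1},
\end{equation}
where $\beta_k\in[g,1]$ and $b_k$ are $\F_k$-measurable, $|b_k|\le\Delta_k$,
$\E_kv_{k+1}=0$ and $|v_{k+1}|\le W$. At a regular step,
$\delta_k=x_k-c_{j_k}-t_k$ and $|\delta_k|\le4B$. At a repair step,
$|\delta_k|\ge\rho/2$.
\end{lemma}
\begin{IEEEproof}
The function $\Psi$ is Lipschitz with values in $[0,\ell]$, and
$\Psi'(c)=F(\ell-c)-F(-c)\in[g,1]$ a.e.\ on $[-3B,3B]$. Therefore each $c_j$
is unique, and
\begin{equation}\label{gaps}
c_0=-3B,\qquad c_J=3B,\qquad 0\le c_{j+1}-c_j\le\frac{\ell}{gJ}\le\frac\rho2 .
\end{equation}

Consider a regular step, and write $j=j_k$ and $c=x_k-t_k$. Then $|c|\le B$
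and $\delta_k=c-c_j$. Since $[t_k,t_k+\ell]\subset[L_k,N_k]$, we have
$[z_{k+1}-t_k]_0^\ell=[c+w_{k+1}]_0^\ell$. Consequently
\[
\E_ky_{k+1}=\Psi(c)-\mu_j+b_k,\qquad
|b_k|\le\int_0^1|Q_k-Q|\,du\le\Delta_k .
\]
If $\Psi(c_j)=\mu_j$, then \eqref{reg} follows from the bounds on $\Psi'$. If
$\Psi(c_j)<\mu_j$, then $c_j=3B$, and
\[
\delta_k\le-2B\le-\ell\le\Psi(c)-\mu_j\le\Psi(c)-\Psi(c_j)\le g\delta_k ,
\]
which again gives \eqref{reg}. The case $\Psi(c_j)>\mu_j$ is symmetric.

Now consider a repair step. If neither of the first two lines applies, then
$t_{k,0}>N_k-\ell$ and $t_{k,J}<L_k$. As no $t_{k,j}$ lies between these
thresholds, the third line applies. Put $\Lambda=a_k-\Phi_k^T\Theta_k$. In the
first two lines, $|\Phi_k^T\Theta-a_k|=|x_k|\le B$ and
$|\Lambda|\ge3B-U\ge2B\ge\rho$. In the third line,
$|\Phi_k^T\Theta-a_k|\le\rho/2$ by \eqref{gaps}, and
$|\Lambda|>N_k-\ell-L_k\ge\rho$. In every case
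$\delta_k/\Lambda\in[\frac12,\frac32]$. Thus $|\delta_k|\ge\rho/2$, and
$y_{k+1}=\Lambda/2=\beta_k\delta_k$ with $\beta_k\in[\frac13,1]$.
\end{IEEEproof}

\begin{lemma}\label{lem:newton}
Suppose that $\|\Phi_k\|^2\le pM^2+2$ and that \eqref{reg} holds at all steps
before some stopping time. Put $\bar\delta_k=\min\{|\delta_k|,4B\}$. With sums
restricted to those steps, the recursion \eqref{newton} satisfies
\[
\sum\bar\delta_k^2\le\frac{80}{qg^2}\Big(DW^2\log(1+n)+\sum\Delta_k^2\Big)
+O(1),\quad a.s.
\]
\end{lemma}
\begin{IEEEproof}
Let $V_k=(\Theta-\Theta_k)^TH_k(\Theta-\Theta_k)$ and
$\lambda_k=\Phi_k^TH_{k+1}^{-1}\Phi_k\le1/4$. Expanding \eqref{newton} gives
\[
V_{k+1}-V_k=\iota_k\big(g\delta_k^2-2\delta_ky_{k+1}+\lambda_ky_{k+1}^2\big).
\]
We have
$\lambda_ky_{k+1}^2\le\frac12\beta_k\delta_k^2+b_k^2+4W^2\lambda_k$ and
$-2\delta_kb_k\le\frac g4\delta_k^2+\frac4gb_k^2$. Hence
\[
V_{k+1}-V_k\le\iota_k\Big(-\frac g4\delta_k^2+\frac5g\Delta_k^2
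-2\delta_kv_{k+1}+4W^2\lambda_k\Big).
\]
Since $\iota_kg\lambda_k=1-\det H_k/\det H_{k+1}$ and $H_n\le(1+n)H_0$, we get
$\sum\iota_kg\lambda_k\le D\log(1+n)$. Lemma~\ref{lem:mart}, for the
filtration $\F_k\vee\sigma(\iota_k)$, gives
$-2\sum\iota_k\delta_kv_{k+1}\le\frac g8\sum\iota_k\delta_k^2+O(1)$. Summing,
we obtain
\[
\sum\iota_k\delta_k^2\le\frac{40}{g^2}
\Big(DW^2\log(1+n)+\sum\Delta_k^2\Big)+O(1).
\]
Finally, Lemma~\ref{lem:mart} with $\kappa=q/(32B^2)$ gives
$\sum(q-\iota_k)\bar\delta_k^2\le\frac q2\sum\bar\delta_k^2+O(1)$. Therefore
$\sum\bar\delta_k^2\le\frac2q\sum\iota_k\delta_k^2+O(1)$.
\end{IEEEproof}

The following lemma is the main estimate. It makes no assumption on $F$, and
$x_k$ may be any $\F_k$-measurable sequence.

\begin{lemma}\label{lem:stage2}
Let Stage 2 be run at steps selected in an $\F_k$-measurable way, with
$\F_k$-measurable $j_k\in\{0,\dots,J\}$ and $t_k$. Suppose that
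$[L_k-t_k,N_k-t_k]\subset[-A,A]$, where $A\ge W/2$. Fix any constants
$c_0,\dots,c_J$ and any reference distribution $F$, and put
$\delta_k=x_k-c_{j_k}-t_k$. For each $n\ge2$, with probability at least
$1-n^{-2}$,
\[
\sum R_k\le C\sum(\delta_k^2+\Delta_k^2)+C(J+1)AW\log n ,
\]
where the sums run over the selected steps $k<n$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: decomposition.} Define
$f_j(s)=\int_0^1\I\{Q(u)+c_j>s\}\,du$ and $\bar Y_k(s)=\E_kY_k(s)$. By
\eqref{link},
\[
\E_kz_{k+1}=L_k+\int_{L_k-t_k}^{N_k-t_k}\int_0^1
\I\{Q_k(u)+c_{j_k}+\delta_k>s\}\,du\,ds .
\]
The set $I_k$ omits a length at most $2h_k$ of the outer interval. So this
expression differs from $L_k+\int_{I_k}f_{j_k}$ by at most
$|\delta_k|+\Delta_k+2h_k$. Using $\Av_k$ for the same block average of any
sequence, we obtain
\begin{equation}\label{decomp}
\sqrt{R_k}\le|\delta_k|+\Delta_k+2h_k+\mathcal B_k+\mathcal N_k ,
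\end{equation}
where
\begin{align*}
\mathcal B_k&=\int_{I_k}\big|\Av_k(\bar Y-f_{j_k})(s)\big|\,ds,\\
\mathcal N_k&=\int_{I_k}\Big(\big|\Av_k(Y-\bar Y)(s)\big|
+\I\{k\text{ is the first visit to }(j_k,s)\}\Big)ds .
\end{align*}
Also $\sum h_k^2\le W^2(1+\log n)$.

\emph{Step 2: bias.} For $s\in I_k$, the threshold
$t_k+h_k\lfloor s/h_k\rfloor$ belongs to $[L_k,N_k)$. Saturation therefore
does not change $Y_k(s)$, and
\[
\bar Y_k(s)=\int_0^1
\I\{Q_k(u)+c_{j_k}+\delta_k>h_k\lfloor s/h_k\rfloor\}\,du .
\]
It follows that $|\bar Y_k(s)-f_{j_k}(s)|\le\int_0^1\chi_k(s,u)\,du$, where
\[
\chi_k(s,u)=\I\{|s-Q(u)-c_{j_k}|\le\omega_k(u)\},\qquad
\omega_k(u)=|\delta_k|+h_k+|Q_k(u)-Q(u)| .
\]
For any measurable $\psi:\R\to[0,1]$ and any $s_0$,
\begin{equation}\label{bathtub}
\Big(\int\psi\Big)^2\le4\int|s-s_0|\,\psi(s)\,ds .
\end{equation}
Indeed, for a given value of $\int\psi$, the right side is least when $\psi$
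is the indicator of an interval centered at $s_0$. Apply Jensen's inequality
in $u$, and then \eqref{bathtub} with $s_0=Q(u)+c_{j_k}$. This gives
\[
\mathcal B_k^2\le4\int_0^1\int_{I_k}|s-Q(u)-c_{j_k}|\,
\Av_k\chi(s,u)\,ds\,du .
\]
For fixed $(j,s)$, an observation in block $r$ has weight $2^{-r}$ in at most
$2^{r+1}$ later averages, so its total weight is at most $2$. The factor
$|s-Q(u)-c_j|$ is the same at all these visits. Hence
\begin{align}
\sum\mathcal B_k^2
&\le8\sum\int_0^1\int_\R|s-Q(u)-c_{j_k}|\,\chi_k(s,u)\,ds\,du\notag\\
&=8\sum\int_0^1\omega_k(u)^2du
\le24\sum(\delta_k^2+h_k^2+\Delta_k^2).\label{bias}
\end{align}

\emph{Step 3: fluctuations.} Let $\sigma_r(j,s)$ be the sum of
$Y_k(s)-\bar Y_k(s)$ over all visits in block $r$ that ever occur. Put
\[
Z(j,s)=\sum_{r=0}^{\lfloor\log_2n\rfloor}2^{-r}\sigma_r(j,s)^2,
\]
and let $\bar Z$ be its uniform average over $\{0,\dots,J\}\times[-A,A]$. The
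error $2^{-r}\sigma_r$ is used at most $2^{r+1}$ times. By the Cauchy--Schwarz
inequality and $|I_k|\le W$,
\begin{equation}\label{noise}
\sum\mathcal N_k^2\le W\sum_{j=0}^J\int_{-A}^A\big(1+2Z(j,s)\big)ds
=2(J+1)AW(1+2\bar Z).
\end{equation}

Fix $(j,s)$. The first visit of block $r$ occurs at a stopping time $\tau$.
The sums of the earlier blocks are $\F_\tau$-measurable, and $\sigma_r=0$ if
$\tau=\infty$. The block has at most $2^r$ martingale increments, each lying
conditionally in an interval of length one. Hoeffding's lemma and Fatou's
lemma therefore give
$\E[e^{\lambda\sigma_r}\mid\F_\tau]\le\exp(\lambda^22^r/8)$. Integrating over
$\lambda\sim N(0,2^{1-r})$ yields
\[
\E\big[\exp(2^{-r}\sigma_r^2)\mid\F_\tau\big]\le\sqrt2 .
\]
Successive conditioning gives $\E e^{Z(j,s)}\le\sqrt{2n}\le n$, and Jensen's
inequality gives $\E e^{\bar Z}\le n$. Thus $P(\bar Z>3\log n)\le n^{-2}$.
Combining \eqref{decomp}, \eqref{bias} and \eqref{noise} proves the lemma.
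\end{IEEEproof}

\begin{lemma}\label{lem:quant}
Let $a,b:[0,1]\to\R$ be nondecreasing. Suppose that $b$ is continuous and
strictly increasing, and that its range contains $[L_k,N_k]$. Put
$\bar u(t)=\int_0^1\I\{a(u)\le t\}du$ and $\hat u(t)=b^{-1}(t)$. Then
\[
\int_{L_k}^{N_k}\big(\bar u(t)-\hat u(t)\big)\big(t-a(\hat u(t))\big)dt
\ge\frac12\int_0^1\big(S_k(a(u))-S_k(b(u))\big)^2du .
\]
\end{lemma}
\begin{IEEEproof}
Let $K(t,u)=\I\{a(u)\le t\}-\I\{b(u)\le t\}$, whose integral in $u$ is
$\bar u(t)-\hat u(t)$. It is nonnegative for $u>\hat u(t)$ and nonpositive
otherwise, so $K(t,u)(a(u)-a(\hat u(t)))\ge0$. The left side is therefore at
least
\[
\int_0^1\int_{L_k}^{N_k}K(t,u)(t-a(u))\,dt\,du .
\]
The integrand equals $|t-a(u)|$ for $t$ between $a(u)$ and $b(u)$, and
vanishes elsewhere. Within $[L_k,N_k]$, these $t$ form an interval of length
$|S_k(a(u))-S_k(b(u))|$ lying on one side of $a(u)$. The inner integral is at
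least half the square of that length.
\end{IEEEproof}

\medskip
\textbf{Proof of Theorem \ref{th1}(ii).}
At a repair step, Lemma~\ref{lem:anchor} gives
$R_k\le W^2\le(2W/\rho)^2\bar\delta_k^2$. At a regular step,
$|\delta_k|=\bar\delta_k$, and Lemma~\ref{lem:stage2} applies with $A=W$. By
the Borel--Cantelli lemma, its bound holds for all large $n$ almost surely.
Adding the two kinds of steps and using Lemma~\ref{lem:newton} proves
\eqref{explicit}, because $J+1\le D$ and $\rho\le W$.

Stage 1 takes $O(D)$ operations to form the anchors, and $O(D^2)$ more to
update $H_k^{-1}$ and $\Theta_k$ when $\iota_k=1$. In Stage 2 the grids are
nested, so all points of a current cell have the same history. There are
$O(J\sqrt n)$ pairs of a label and a cell. For each pair, store the block
number, the previous block average, the current block sum, and the number of
visits left in the block.

A step consists of one range sum, two range additions, and a search for
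counters that have reached zero. A segment tree performs these in $O(\log n)$
operations, plus $O(\log n)$ for each completed block. Up to time $n$ there
are $O(J\sqrt n\log n)$ completed blocks, and the grid refinements cost
$O(J\sqrt n)$ in total. The stated cost follows. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{th1}(i).}
By Lemma~\ref{lem:mix}, almost surely $\sum R_k\le3\sum R_k^i+O(1)$ for every
$i$. The regret of a copy before it starts is finite. Since there are
countably many copies, it suffices to show that almost surely some copy has
logarithmic regret.

In case (U), \eqref{link} shows that the one-sided derivatives of $G_0$ at $x$
agree only if $F$ has equal jumps at $N_0-x$ and $L_0-x$. An atom would thus
generate infinitely many atoms of equal mass. Hence $F$ is continuous, and so
uniformly continuous, and $G_k'(x)=F(N_k-x)-F(L_k-x)$.

Fix a sample path and let $W_0=\inf_k(N_k-L_k)$. Taking $x=L_k-t$ in
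Assumption~\ref{a3} and using continuity, we find $g_0>0$ such that
\[
F(t+W_0)-F(t)\ge g_0\qquad\text{for }|t|\le3B .
\]
In particular, $W_0>0$. Choose a positive rational $\rho<W_0/2$ with
$\sup_t[F(t+2\rho)-F(t)]\le g_0/2$. Then choose rational numbers
$\ell\in[W_0-2\rho,W_0-\rho]$ and $0<g\le\min\{g_0/2,1/3\}$. This triple
satisfies \eqref{mass} and $\ell+\rho\le W_0$, so part (ii) applies with
$\Delta_k=0$.

In case (K), consider the nominal copy with parameter $g$, and put
$\Theta=\theta$. Restrict attention to the steps before the first $k$ with
$\inf_{|x|\le2B}G_k'(x)<g$. For some rational $g$, there is no such $k$. If
$|\phi_k^T\Theta_k|\le2B$, the mean value theorem and $G_k'\le1$ give
\eqref{reg} with $b_k=0$, and also $R_k\le\bar\delta_k^2$. At a repair step,
$|x_k|\le|\phi_k^T\Theta_k|/2$. Then \eqref{reg} holds as in
Lemma~\ref{lem:anchor}, and $\bar\delta_k\ge B\ge W/2$. So
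$R_k\le4\bar\delta_k^2$ at every step, and Lemma~\ref{lem:newton}, with
$\Delta_k$ replaced by $0$, gives logarithmic regret.

For the cost, let $J_i$ and $D_i$ be the values of $J$ and $D$ in copy $i$,
with $J_i=0$ for a nominal copy. We count an evaluation of $G_k^0$ as one
operation. Copy $i$ takes $O(p+J_i+\log n)$ expected amortized operations per
step. It suffices to choose $n_i\ge\sum_{l\le i}D_l^2$ so large that
$\gamma_{n_i}\ge\sum_{l\le i}(1+J_l)$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{th2}.}
Fix an epoch; sums in this proof run over its $T$ steps. Since
$\|\theta\|_1\le L$, some probability vector $\pi^*$ satisfies
$\theta_i=L(\pi_i^{*+}-\pi_i^{*-})$. Choose the probability vector $\nu^*$ so
that $Q_{\nu^*}(i/m)=[Q(i/m)]_{-B}^B$ for $0<i<m$. Put
\[
a(u)=x_k+Q_{\nu^*}(u),\qquad b(u)=\hat x_k+Q_\nu(u).
\]
All $\nu_i$ are positive and $|\hat x_k|\le B-U$, so these functions satisfy
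the hypotheses of Lemma~\ref{lem:quant}, whose notation we use. In particular,
$u_k=\hat u(\tau_k)$ is well defined.

For $s\in[-B,B)$ and $0<i<m$, we have $Q_{\nu^*}(i/m)\le s$ if and only if
$F(s)\ge i/m$. Consequently
\begin{equation}\label{disc}
|\bar u(t)-F(t-x_k)|\le1/m\qquad\text{for }t\in[L_k,N_k).
\end{equation}

The two updates are exponential weights for the linear loss
$y_{k+1}(\hat x_k+Q_\nu(u_k))$, viewed as a function of $(\pi,\nu)$ with $u_k$
held fixed. We use the following pathwise bound \cite[Theorem 2.2]{CBL}. If
the $N$ coordinates of each loss vector lie in an interval of length $c$, then
the regret against any fixed probability vector is at most
$\eta^{-1}\log N+\eta Tc^2/8$. Here $c=2BW$ for both updates. With
$\zeta_k=y_{k+1}(\tau_k-a(u_k))$, we get
\[
\sum\zeta_k\le2BW\sqrt{T\log(2pm)} .
\]
As $|\zeta_k|\le2BW$, Azuma's inequality shows that, with probability at least
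$1-1/T$,
\begin{equation}\label{azuma}
\sum\E_k\zeta_k\le2BW\sqrt{T\log(2pm)}+4BW\sqrt{2T\log T}.
\end{equation}

Let $z_k^*=\int_0^1S_k(a(u))du=L_k+\int_{L_k}^{N_k}(1-\bar u(t))dt$. By
\eqref{disc}, Lemma~\ref{lem:quant} and Jensen's inequality,
\[
\E_k\zeta_k=\int_{L_k}^{N_k}\big(F(t-x_k)-\hat u(t)\big)
\big(t-a(\hat u(t))\big)dt
\ge\frac12(z_k^*-\hat z_{k+1})^2-\frac{2BW}m .
\]
Also $|z_k^*-\E_kz_{k+1}|\le W/m$ by \eqref{link} and \eqref{disc}. Thus
\[
R_k\le4\E_k\zeta_k+8BW/m+2W^2/m^2 .
\]
By \eqref{azuma} and the Borel--Cantelli lemma, all but finitely many epochs
have regret at most $CBW\sqrt{T\log(2pT)}$. Summing over the epochs begun by
time $n$ proves the first bound. For growing regressors, the same argument
applies with $B=O(T^\epsilon)$.

The update of $\pi$ costs $O(p)$. The update of $\nu$ multiplies a prefix of
its coordinates by a common factor and changes one further coordinate. Solving
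for $u_k$ and evaluating the prediction require only searches over prefix sums
of $\nu_i$ and evaluations of prefix sums of $i\nu_i$. A segment tree with
range multiplication performs these tasks in $O(\log m)$ operations.
\hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{th3}.}
Use epochs of lengths $T=2^{2^i}$, $i\ge0$, restarting in each. Choose a net
of the parameter ball, of cardinality $O(T^{d/2})$, so fine that some net
point $\vartheta'$ satisfies $|f_k(\vartheta')-f_k(\vartheta)|\le W/\sqrt T$
for all $k$. For each net point, run Stage 2 at every step, with $J=0$ and with
$t_k$ equal to the value of $f_k$ at that point. Mix these predictors by
\eqref{mix} with uniform prior weights.

For the point $\vartheta'$, Lemma~\ref{lem:stage2} applies with $A=B$,
$c_0=0$, $\Delta_k=0$ and $\sum\delta_k^2\le W^2$. Combine it with
Lemma~\ref{lem:mix} for $\varepsilon=T^{-2}$. With probability at least
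$1-2T^{-2}$, the regret in the epoch is at most $CW(dW+B)\log T$ plus a
deterministic constant. These failure probabilities are summable. Up to time
$n$ there are $O(\log\log n)$ epochs, and their values of $\log T$ sum to at
most $4\log n$. The result follows. \hfill$\blacksquare$

\medskip
\textbf{Proof of Proposition \ref{lower}.}
Let $\theta$ be uniform on $[-1,1]$. On this interval the link $G$ has slope
at least an absolute constant $g_0>0$. Fix $c>0$, and let $\mathcal A_r$ be
the event that $\sum_{2^r\le k<2^{r+1}}R_k\le c$. On $\mathcal A_r$, the
average of the predictions in this block is within $\sqrt{c2^{-r}}$ of
$G(\theta)$. Hence $\theta$ lies in an interval of length at most
$2\sqrt{c2^{-r}}/g_0$. This interval is determined by the unsaturated values
$\theta+w_i$, $i\le2^{r+1}$, and by the randomization of the predictor.

The mean of those values is sufficient for $\theta$, and has the
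$N(\theta,2^{-r-1})$ density $\varphi_r(\cdot-\theta)$. Therefore
\[
P(\mathcal A_r)\le\frac{\sqrt{c2^{-r}}}{g_0}
\int\sup_{|\theta|\le1}\varphi_r(y-\theta)\,dy\le C\sqrt c .
\]
If $\sum_{k<n}R_k=o(\log n)$, then the proportion of indices $r$ for which
$\mathcal A_r$ occurs tends to one. By Fatou's lemma, this has probability at
most $C\sqrt c$. Letting $c\to0$ and applying Fubini's theorem completes the
proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{DZWG} R. Dai, X. Zheng, F. Wang, and L. Guo, ``Judicial sentencing
prediction based on hybrid models and two-stage learning algorithms,''
arXiv:2511.15374, 2025.
\bibitem{WZG} F. Wang, L. Zhang, and L. Guo, ``Applications of nonlinear
recursive identification theory in sentencing data analyses,'' \emph{Sci.
Sin. Inform.}, vol. 52, pp. 1837--1852, 2022.
\bibitem{ZG} L. Zhang and L. Guo, ``Adaptive identification with guaranteed
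performance under saturated-observation and non-persistent excitation,''
arXiv:2207.02422, 2022.
\bibitem{ZG2} L. Zhang and L. Guo, ``Asymptotically efficient adaptive
identification under saturated output observation,'' arXiv:2309.09454, 2023.
\bibitem{ZhG} X. Zheng and L. Guo, ``$L_1$-based adaptive identification with
saturated observations,'' arXiv:2412.10695, 2024.
\bibitem{LZLG} Y. Liu, X. Zheng, Z. Liu, and L. Guo, ``Gradient-based adaptive
prediction and control for nonlinear dynamical systems,'' arXiv:2602.11899,
2026.
\bibitem{Pow} J. L. Powell, ``Censored regression quantiles,'' \emph{J.
Econometrics}, vol. 32, pp. 143--155, 1986.
\bibitem{HP} B. E. Honor\'e and J. L. Powell, ``Pairwise difference estimators
of censored and truncated regression models,'' \emph{J. Econometrics}, vol.
64, pp. 241--278, 1994.
\bibitem{ZL} C.-H. Zhang and X. Li, ``Linear regression with doubly censored
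data,'' \emph{Ann. Statist.}, vol. 24, pp. 2720--2743, 1996.
\bibitem{KS} A. T. Kalai and R. Sastry, ``The Isotron algorithm:
High-dimensional isotonic regression,'' in \emph{Proc. COLT}, 2009.
\bibitem{KKKS} S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, ``Efficient
learning of generalized linear and single index models with isotonic
regression,'' arXiv:1104.2018, 2011.
\bibitem{HTY} L. Hu, K. Tian, and C. Yang, ``Omnipredicting single-index
models with multi-index models,'' arXiv:2411.13083, 2024.
\bibitem{OKK} P. Okoroafor, R. Kleinberg, and M. P. Kim, ``Near-optimal
algorithms for omniprediction,'' arXiv:2501.17205, 2025.
\bibitem{ZY} H. Zou and M. Yuan, ``Composite quantile regression and the
oracle model selection theory,'' \emph{Ann. Statist.}, vol. 36, pp.
1108--1126, 2008.
\bibitem{KM} E. L. Kaplan and P. Meier, ``Nonparametric estimation from
incomplete observations,'' \emph{J. Amer. Statist. Assoc.}, vol. 53, pp.
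457--481, 1958.
\bibitem{LW} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems,'' \emph{Ann. Statist.}, vol. 10, pp. 154--166, 1982.
\bibitem{KW} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus
gradient descent for linear predictors,'' \emph{Inform. Comput.}, vol. 132,
pp. 1--63, 1997.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.
\end{thebibliography}
\end{document}
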